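\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{remark}{\textit{Remark: }}{}

\DeclareMathOperator{\rank}{\sf rank}
\newcommand{\RRE}[1]{{\sf RRE}\left(#1\right)}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\gc}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}

\title{A Short Proof of the Capacity Bounds for the\\ Additive-Multiplicative Matrix Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additive-multiplicative matrix channel models random network coding with random errors. It adds a uniformly chosen matrix of rank $t$ to an $n\times m$ input over $\Fq$, and multiplies the sum by a uniformly chosen invertible matrix. Silva, Kschischang and K\"otter bounded its capacity and found the large-field and large-matrix limits for $n\le m/2$. Blackburn and Claridge later removed this restriction. We give a short, self-contained proof of the bounds and the limits. For all $t\le\min\{n,m\}$, the capacity in $q$-ary units is shown to lie between $F-2m/(q-1)-\log_q4$ and $F+\log_q64$, where $F$ is the maximum of $(m-r)(r-t)$ over the integers $0\le r\le\min\{n,m\}$. The upper bound comes from one estimate on the transition probabilities, and the lower bound from one application of the chain rule. A brief analysis of the error-trapping scheme, which attains both limits, is also given.
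\end{abstract}

\begin{IEEEkeywords}
Channel capacity, error trapping, matrix channels, network coding, random errors.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

In random linear network coding \cite{Ho}, each node forwards random linear combinations of the packets that reach it. A destination therefore sees an unknown mixture of the source packets and of any corrupt packets that entered the network along the way. When the corruption is random, a standard model for this situation is the \emph{additive-multiplicative matrix channel} (AMMC)
\begin{equation}\label{eq:model}
  Y=A(X+W).
\end{equation}
The rows of the $n\times m$ matrices $X$ and $Y$ are the packets sent and received. The transfer matrix $A$ is uniform among the invertible $n\times n$ matrices, the error $W$ is uniform among the $n\times m$ matrices of rank $t$, and $X$, $A$ and $W$ are independent. All entries lie in the finite field $\Fq$.

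Montanari and Urbanke \cite{MU} studied random errors of this kind for inputs that carry an identity header. Silva, Kschischang and K\"otter \cite{SKK} allowed arbitrary inputs. Their main result \cite[Theorems 6 and 7]{SKK} is that the capacity $C$, in $q$-ary units, satisfies
\begin{align}
  C&\le (m-n)(n-t)+\log_q 4(1+n)(1+t) && (n\le m/2), \label{eq:SKK-upper}\\
  C&\ge (m-n)(n-t-\epsilon t)-\log_q4-\frac{2tnm}{q^{1+\epsilon t}} && (n\le m,\ \epsilon\ge0). \label{eq:SKK-lower}
\end{align}
For $n\le m/2$, these bounds determine the capacity in the limits of large field size and large matrix size, and an ``error-trapping'' code attains both limits \cite[Corollary 10 and Theorem 11]{SKK}. The proof of (\ref{eq:SKK-upper}) compares the AMMC with the error-free channel, counts the matrices of rank $t$, and estimates $H(W|X,Y)$. The proof of (\ref{eq:SKK-lower}) conditions on the event $\rank Y=\rank X+t$, and uses $\epsilon$ to make this event likely. Feng, N\'obrega, Kschischang and Silva \cite{FNKS} extended the theory to finite chain rings, with the same strategy for the upper bound.

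Blackburn and Claridge showed that some optimal input is uniform given its rank \cite{BC19}, and later found both limits for all $n$ and $m$, together with a coding scheme \cite{BC25}. Their answer is expressed by the quantity
\begin{equation}\label{eq:F}
  F=\max_{0\le r\le\min\{n,m\}}(m-r)(r-t)=
  \begin{cases}
    (m-n)(n-t) & \text{if } 2n\le m+t,\\
    \lfloor (m-t)^2/4\rfloor & \text{otherwise,}
  \end{cases}
\end{equation}
where $r$ is an integer. Their proof restricts the input to a fixed rank and shows by symmetry that a uniform input is then optimal. It next determines, in each asymptotic regime, the typical rank of $Y$ and the typical dimension of the intersection of the row spaces of $X$ and $Y$. Finally, it optimizes over the input rank.

This paper reaches (\ref{eq:SKK-upper}), (\ref{eq:SKK-lower}) and both limits by a more direct route, valid for all $t\le\min\{n,m\}$. It consists of the following steps.
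\begin{itemize}
  \item Whatever the input, $Y$ has a prescribed $r$-dimensional row space with probability at most $4q^{-(m-r)t}$. There are at most $4q^{(m-r)r}$ such spaces, and summing over them gives $C\le F+\log_q64$.
  \item If $r-t$ uniform packets are sent, then the data and the errors lie in a common $r$-dimensional space. Describing this space to the receiver costs about $m-r$ symbols for each dimension that $Y$ misses, and the expected number of missed dimensions is below $2/(q-1)$. This gives $C\ge F-2m/(q-1)-\log_q4$.
  \item The lemma that controls the missed dimensions also bounds the failure probability of error trapping.
\end{itemize}
The capacity bounds need no reduction to special inputs and no conditioning on a typical event, and the two limits are read off from the same pair of inequalities.

The limits and the coding scheme are not new, and several ingredients are borrowed. The use of row spaces is due to K\"otter and Kschischang \cite{KK}, and zero rows serve to expose the error in both \cite{MU} and \cite{SKK}. Bounding mutual information by a sum of maximal transition probabilities is standard; the sum is known as the Shtarkov sum, and its logarithm as maximal leakage \cite{IWK}. The picture of a receiver who confines the data to an $r$-dimensional space underlies the lower bound of \cite{SKK} and the heuristic overview in \cite[Section 2]{BC25}. Our contribution is the pair of short arguments above, and the explicit bounds that they yield.

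Section~\ref{sec:channels} collects elementary facts about the channel. Section~\ref{sec:AMMC} proves the capacity bounds and analyzes the coding scheme. Section~\ref{sec:extensions} records two further consequences of the proofs, and Section~\ref{sec:conclusion} concludes.

Throughout, $n,m\ge1$ and $0\le t\le\min\{n,m\}$, and logarithms and entropies are to the base $q$. We write $\calT_{a\times b}$ for the set of full-rank $a\times b$ matrices over $\Fq$ (a single empty matrix if $ab=0$), and $\RRE{M}$ for the reduced row echelon form of $M$. The row spaces of $X$ and $Y$ are denoted by $\calX$ and $\calY$.

\section{Matrix Channels}
\label{sec:channels}

The capacity of (\ref{eq:model}) is $C=\max_{p_X}I(X;Y)$. We will use three elementary facts.

First, all matrices of rank $t$ have the same number of factorizations into an $n\times t$ and a $t\times m$ matrix of full rank. We may therefore write
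\begin{equation}\nonumber
  W=BZ,
\end{equation}
where $B\in\calT_{n\times t}$ and $Z\in\calT_{t\times m}$ are uniform, and $X$, $A$, $B$ and $Z$ are independent.

Second, $\calY$ is the row space of $X+W$. Given $X$ and $W$, the output $Y$ is uniform among the $n\times m$ matrices with this row space, since these matrices form one orbit under left multiplication by $\calT_{n\times n}$. Thus the law of $Y$ given $\calY$ does not depend on $X$, and
\begin{equation}\label{eq:rowspace}
  I(X;Y)=I(X;\calY).
\end{equation}

Third, let $\pi_b=\prod_{j=1}^b(1-q^{-j})$. We have $\pi_b\ge\frac12\cdot\frac34\,(1-\sum_{j\ge3}2^{-j})>\frac14$. We also have $\pi_b\ge1/(b+1)$, because $1-q^{-j}\ge j/(j+1)$. Hence the number of $b$-dimensional subspaces of $\Fq^a$ and the number of possible $Z$ satisfy
\begin{align}
  \gc{a}{b}&=\prod_{i=0}^{b-1}\frac{q^a-q^i}{q^b-q^i}\le\frac{q^{(a-b)b}}{\pi_b}\le4q^{(a-b)b}, \label{eq:gauss}\\
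  |\calT_{t\times m}|&=\prod_{i=0}^{t-1}(q^m-q^i)\ge\pi_t\,q^{mt}\ge\frac{q^{mt}}{\min\{4,1+t\}}. \label{eq:fullrank}
\end{align}

\section{The Additive-Multiplicative Matrix Channel}
\label{sec:AMMC}

Let $f(r)=(m-r)(r-t)$. This concave quadratic is symmetric about $(m+t)/2$, so the maximum in (\ref{eq:F}) is attained at
\begin{equation}\nonumber
  r^*=\min\{n,\lfloor(m+t)/2\rfloor\},
\end{equation}
and $t\le r^*\le\min\{n,m\}$.

\subsection{Capacity}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
For all $t\le\min\{n,m\}$, the capacity of the AMMC satisfies
\begin{equation}\nonumber
  C\le F+\log_q\bigl(4\min\{4,1+n\}\min\{4,1+t\}\bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
For a subspace $\calV\subseteq\Fq^m$ of dimension $r\le\min\{n,m\}$, let $w(\calV)=\max_xP[\calY=\calV\mid X=x]$. Condition on $X=x$ and on $B$, and choose a matrix $L$ with $LB=I$. The rows of
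\begin{equation}\nonumber
  L(x+BZ)=Lx+Z
\end{equation}
lie in $\calY$. Hence $\calY=\calV$ is possible for at most $q^{rt}$ values of $Z$, and (\ref{eq:fullrank}) gives
\begin{equation}\nonumber
  w(\calV)\le\frac{q^{rt}}{|\calT_{t\times m}|}\le\min\{4,1+t\}\,q^{-(m-r)t}.
\end{equation}
By (\ref{eq:rowspace}) and Jensen's inequality, every input distribution satisfies
\begin{equation}\nonumber
  I(X;Y)=E\left[\log_q\frac{p(\calY|X)}{p(\calY)}\right]\le E\left[\log_q\frac{w(\calY)}{p(\calY)}\right]\le\log_q\sum_{\calV}w(\calV).
\end{equation}
Grouping the subspaces by dimension and using (\ref{eq:gauss}), we get
\begin{equation}\label{eq:sum}
  \sum_{\calV}w(\calV)\le4\min\{4,1+t\}\sum_{r=0}^{\min\{n,m\}}q^{f(r)}.
\end{equation}
The last sum is at most $(1+n)q^F$. It is also at most $2\sum_{j\ge0}q^{F-j}\le4q^F$, because the exponents are integers and a quadratic takes no value more than twice.
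\end{IEEEproof}

We now turn to the lower bound.

\begin{theorem}\label{thm:lower}
For every integer $r$ with $t\le r\le\min\{n,m\}$,
\begin{equation}\nonumber
  C\ge(m-r)(r-t-\delta_r)-\log_q4,
\end{equation}
where
\begin{equation}\nonumber
  \delta_r=\frac{(1-q^{-t})\,q^{r-n}+q^{r-m}}{q-1}<\frac{2}{q-1}.
\end{equation}
\end{theorem}

The proof uses one lemma.

\begin{lemma}\label{lem:rank}
Let $B$ be uniform on $\calT_{n\times t}$, and let $B_1$ consist of its first $v$ rows, where $t\le v\le n$. Then
\begin{equation}\nonumber
  E[t-\rank B_1]\le\frac{q^t-1}{(q-1)\,q^{v}},
\end{equation}
with strict inequality if $t\ge1$.
\end{lemma}
\begin{IEEEproof}
Assume $t\ge1$. For each nonzero column vector $c\in\Fq^t$, the vector $Bc$ is uniform on $\Fq^n\setminus\{0\}$, so $P[B_1c=0]=(q^{n-v}-1)/(q^n-1)<q^{-v}$. The kernel of $B_1$ has dimension $t-\rank B_1$, and so contains at least that many of the $(q^t-1)/(q-1)$ one-dimensional subspaces of $\Fq^t$. Taking expectations gives the result.
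\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Put $k=r-t$. Let the first $n-k$ rows of $X$ be zero, and let the last $k$ rows be independent and uniform on $\Fq^m$, so that $H(X)=km$. The rows of $X$ and $Z$ span at most $r$ dimensions. Choose, by any fixed rule, an $r$-dimensional subspace $\calS\subseteq\Fq^m$ that contains them all. Then $\calY\subseteq\calS$. Write $R=\rank Y$.

Given $\calS$, there are at most $q^{kr}$ possibilities for $X$. Given $Y$, the space $\calS$ is specified by an $(r-R)$-dimensional subspace of $\Fq^m/\calY$, and by (\ref{eq:gauss}) there are at most $4q^{(m-r)(r-R)}$ of these. Therefore
\begin{align}
  I(X;Y)&\ge H(X)-H(X|\calS)-H(\calS|Y)\nonumber\\
  &\ge(m-r)\bigl(k-E[r-R]\bigr)-\log_q4. \label{eq:chain}
\end{align}

It remains to show that $E[r-R]\le\delta_r$. The first $n-k$ rows of $X+W$ form the matrix $B_1Z$, where $B_1$ consists of the first $n-k$ rows of $B$, and $\rank B_1Z=\rank B_1$. The last $k$ rows are uniform, and are independent of each other and of $W$. The $i$th of them raises the rank unless it falls in the span of all the rows above it, a space of dimension at most $t+i-1$. By Lemma~\ref{lem:rank} with $v=n-k=n-r+t$,
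\begin{equation}\nonumber
  E[r-R]\le E[t-\rank B_1]+\sum_{i=1}^kq^{t+i-1-m}\le\delta_r.
\end{equation}
\end{IEEEproof}

The two limits follow at once.

\begin{corollary}\label{cor:limits}
For all $t\le\min\{n,m\}$,
\begin{equation}\label{eq:sandwich}
  F-\frac{2m}{q-1}-\log_q4\le C\le F+\log_q64.
\end{equation}
In particular, for fixed $n$, $m$ and $t$,
\begin{equation}\label{eq:limit-q}
  \lim_{q\to\infty}C=F.
\end{equation}
For fixed $q$, $\lambda=n/m>0$ and $\tau=t/n$,
\begin{equation}\label{eq:limit-m}
  \lim_{m\to\infty}\frac{C}{nm}=
  \begin{cases}
    (1-\lambda)(1-\tau) & \text{if } \lambda(2-\tau)\le1,\\
    (1-\lambda\tau)^2/(4\lambda) & \text{otherwise.}
  \end{cases}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} for $r=r^*$ to get (\ref{eq:sandwich}). The error terms vanish as $q\to\infty$, and are $O(m)$ for fixed $q$. Now substitute (\ref{eq:F}).
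\end{IEEEproof}

For $\lambda\le1/2$, this gives \cite[Corollary 10]{SKK}; the general limits are those of \cite{BC25}. We next check that the nonasymptotic bounds of \cite{SKK} also follow, with their original constants.

\begin{corollary}\label{cor:SKK}
Inequality (\ref{eq:SKK-upper}) holds whenever $2n\le m+t$, and in particular whenever $n\le m/2$. Inequality (\ref{eq:SKK-lower}) holds for all $n\le m$ and all real $\epsilon\ge0$.
\end{corollary}
\begin{IEEEproof}
The first claim is immediate from Theorem~\ref{thm:upper} and (\ref{eq:F}).

The right side of (\ref{eq:SKK-lower}) is negative if $t=n$ or $n=m$. If $t=0$, an input $X=\mat{I&U}$ is recovered as $\RRE{Y}$, so $C\ge(m-n)n$. Assume then that $1\le t<n<m$. By Theorem~\ref{thm:lower} with $r=n$, it suffices to show that
\begin{equation}\nonumber
  (m-n)\delta_n\le(m-n)\epsilon t+\frac{2tnm}{q^{1+\epsilon t}}.
\end{equation}
This is clear if $\epsilon t\ge\delta_n$, so suppose that $\epsilon t<\delta_n$. We have $\delta_n\le\theta/(q-1)$, where $\theta=1-q^{-t}+q^{-1}$. Since $\theta=1$ for $t=1$ and $\theta<3/2$ in general, we have $\theta\le t$ and $2^\theta\le t+1\le n$. As $q\le2^{q-1}$, it follows that $q^{\epsilon t}\le2^\theta\le n$. Hence $(m-n)\delta_n\le2tm/q\le2tnm/q^{1+\epsilon t}$.
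\end{IEEEproof}

\begin{remark}
The argument in \cite{SKK} writes off all of the information whenever the output rank falls short. Inequality (\ref{eq:chain}) charges only $m-r$ symbols for each missing dimension. A shortfall therefore does not have to be rare, which is why Theorem~\ref{thm:lower} needs no parameter $\epsilon$.
\end{remark}

\subsection{A Coding Scheme}

We now analyze the error-trapping code of \cite{SKK}, with the number of data rows left free. Fix integers $k\ge0$ and $v\ge t$ with $k+v\le\min\{n,m\}$. A data matrix $U\in\Fq^{k\times(m-k-v)}$ is sent as
\begin{equation}\nonumber
  X=\mat{0_{(n-k)\times v}&0&0\\ 0_{k\times v}&I_{k\times k}&U}.
\end{equation}
The code in \cite{SKK} is the case $k+v=n$.

The decoder computes $\RRE{Y}$, at a cost of $O(n^2m)$ field operations. It accepts if there are exactly $t$ pivots in the first $v$ columns and exactly $k$ pivots in the remaining columns. In that case, it outputs the last $m-k-v$ columns of the rows that contain these $k$ pivots. Otherwise it declares a failure.

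\begin{theorem}\label{thm:code}
The scheme has rate $k(m-k-v)$ and never outputs a wrong message. Its failure probability is zero if $t=0$, and is less than $2t/q^{1+v-t}$ if $t\ge1$. With suitable $k$ and $v$, it attains each of the limits (\ref{eq:limit-q}) and (\ref{eq:limit-m}) in a single channel use, with vanishing failure probability.
\end{theorem}
\begin{IEEEproof}
Let $B_1$ be the first $v$ rows of $B$, and let $Z_1$ be the first $v$ columns of $Z$. Let $\calY_0$ be the space of vectors in $\calY$ whose first $v$ entries are zero. The rows of $\RRE{Y}$ with pivots beyond column $v$ form the reduced echelon basis of $\calY_0$. The first $v$ columns of $Y$ equal $ABZ_1$, which has the same rank as $Z_1$. Thus the decoder accepts exactly when $\rank Z_1=t$ and $\dim\calY_0=k$.

Suppose that $\rank Z_1=t$. A vector $aX+aBZ$ of $\calY$ lies in $\calY_0$ if and only if $aBZ_1=0$, that is, if and only if $aB=0$. Hence
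\begin{equation}\nonumber
  \calY_0=\{aX: aB=0\}\subseteq\calX.
\end{equation}
If the decoder accepts, then $\calY_0=\calX$, whose reduced echelon basis is $\mat{0&I&U}$, and the output is correct.

Suppose that also $\rank B_1=t$. The first $v$ entries of any $a$ can then be changed so that $aB=0$, and this does not affect $aX$. Hence $\calY_0=\calX$, and the decoder accepts. Failure thus requires $\rank B_1<t$ or $\rank Z_1<t$, which is impossible for $t=0$. For $t\ge1$, Lemma~\ref{lem:rank}, applied to $B$ and to $Z^T$, shows that the failure probability is less than
\begin{equation}\nonumber
  \frac{2(q^t-1)}{(q-1)q^v}\le\frac{2t}{q^{1+v-t}}.
\end{equation}

Finally, for an integer $0\le s\le r^*-t$, take $v=t+s$ and $k=r^*-v$. The rate is $F-(m-r^*)s$, and the failure probability is at most $2t/q^{1+s}$. The choice $s=0$ attains (\ref{eq:limit-q}), and the choice $s=\lceil\sqrt m\,\rceil$ attains (\ref{eq:limit-m}). (If this $s$ exceeds $r^*-t$, then $F\le ms=o(m^2)$, and the code with $k=0$ and $v=t$, whose single message needs no decoding, suffices.)
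\end{IEEEproof}

When $n=\lambda m$, the choice $s=\lceil\eta m\rceil\le r^*-t$ with a fixed $\eta>0$ gives a failure probability that is exponentially small in $m$, for a loss of at most $\eta/\lambda+o(1)$ in normalized rate.

\section{Extensions}
\label{sec:extensions}

\subsection{Rates Above the Upper Bound}

The sum (\ref{eq:sum}) also bounds the probability of correct decoding. Consider a code with $M$ equiprobable messages that uses the channel $\ell$ times. Since the law of $Y$ given $\calY$ does not depend on the input, $\sum_y\max_xp(y|x)=\sum_{\calV}w(\calV)\le64q^F$. Any decoder is therefore correct with probability at most
\begin{equation}\nonumber
  \frac1M\sum_{y_1,\ldots,y_\ell}\ \prod_{i=1}^\ell\max_xp(y_i|x)\le\frac{(64q^F)^\ell}{M}.
\end{equation}
In particular, a code of rate $F+s$ for a single channel use succeeds with probability at most $64q^{-s}$.

\subsection{Long Packets}

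The derivation of (\ref{eq:chain}) needs only $k\le n$ and $r=k+t\le m$. For $m\ge n+t$, we may thus take $k=n$. Then $X+W$ is uniform, so $E[n-R]\le\sum_{i=0}^{n-1}q^{i-m}\le q^{n-m}$, and (\ref{eq:chain}) gives
\begin{equation}\nonumber
  C\ge(m-n-t)(n-t-q^{n-m})-\log_q4.
\end{equation}
The main term $(m-n-t)(n-t)$ is the rate found in \cite{MU}. Together with Theorem~\ref{thm:upper}, this shows that $C/(nm)\to(n-t)/n$ as $m\to\infty$ with $q$, $n$ and $t$ fixed, as stated in \cite[Section VI-E]{SKK}.

\section{Conclusions}
\label{sec:conclusion}

We have derived the capacity bounds of \cite{SKK}, and the two capacity limits of \cite{SKK} and \cite{BC25}, from two observations. The row space of the output must contain a translate of each error packet, which gives the upper bound. It also nearly fills a small space that contains the data, which gives the lower bound.

Two questions are not settled here.
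\begin{itemize}
  \item For fixed $q$, the gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} can be linear in $m$. What is the exact second-order term of the capacity?
  \item For fixed $q$, Theorem~\ref{thm:lower} gives up a bounded number of packets, while our analysis of error trapping gives up a growing number in order to make failures rare. Can a code of comparable simplicity, spread over several channel uses, reach the rate of Theorem~\ref{thm:lower}?
\end{itemize}

\end{document}
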